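# THE CLIQUE-DRIVEN INDEPENDENCE TESTING (CDIT) ALGORITHM: THE OPTIMAL COST OF DECIDING A LINK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Constraint-based algorithms decide whether a link $X-Y$ is spurious by searching for a separating set. The PIT algorithm shortens this search by inspecting the paths of the partially learned graph, but the search remains exponential in the degrees. We determine how much the partially learned graph can save. For every graph on $N$ nodes and every link, the optimal number of conditional independence (CI) tests lies between $2^w$ and $N^4 2^w$, where $w$ is the size of the largest clique among the common neighbors of $X$ and $Y$. Long paths, degrees, and the rest of the network do not enter the exponent. Without any prior graph, the same algorithm separates a non-adjacent pair with at most $N^{s+4}$ tests, where $s$ is the size of the largest undirected clique among its common children. A corresponding bound holds under hidden confounding. In contrast, algorithms that run through a list of sets read off the graph, as PC and PIT do, can need exponentially many tests with a single common neighbor. The length of the shortest such list is NP-hard to approximate within a factor $2^{N^{1-\epsilon}}$.

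## 1 INTRODUCTION

The basic step of constraint-based structure learning is to decide whether two variables $X$ and $Y$ are adjacent in the true directed acyclic graph (DAG). The PC algorithm maintains an undirected graph that contains the true skeleton and tries the subsets of the neighbors of $X$ and of $Y$ as conditioning sets (Spirtes et al., 2000). One link can therefore cost exponentially many CI tests in the degrees of its ends.

Several methods use paths to shorten this search. They include PC* (Spirtes et al., 2000), small cut sets (Abellán et al., 2006), and the collider-set search of Pellet & Elisseeff (2008). The starting point of this paper is the Path-Driven Independence Testing (PIT) algorithm and its variant BPIT (Anonymous, n.d.). BPIT uses the fact that conditioning on two consecutive interior nodes blocks a path whatever its orientation. This suggests that only common neighbors should need a search. However, a node on a long path may descend from a common child of $X$ and $Y$, and conditioning on it then makes them dependent. BPIT therefore falls back on subset search for every path connected to a common neighbor.

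Another line of work bounds the cost of learning the whole network. With in-degree $\Delta_{\rm in}$, $O(N^2+N\Delta_{\rm in}^2 2^{\Delta_{\rm in}})$ tests suffice (Mokhtarian et al., 2021). With clique number $\omega$, $O(N^2+N\Delta_{\rm in}^{\omega+1})$ suffice (Mokhtarian et al., 2022). Building on Shiragur et al. (2024), Franquesa Monés et al. (2026) obtained $N^{O(s^*)}$ tests and a lower bound of $2^{\Omega(s^*)}$, where $s^*$ is the size of the largest undirected clique of the equivalence class. Each of these bounds is governed by the hardest part of the network, even if that part is unrelated to $X$ and $Y$.

In this paper, we determine the cost of a single link, for every partially learned graph, up to a polynomial factor. The Clique-Driven Independence Testing (CDIT) algorithm handles all long paths with polynomially many tests and enumerates subsets only inside cliques of common neighbors. Its exponent is local, so it can decide a link in polynomial time inside a network that takes exponentially many tests to learn. It achieves this by also testing pairs other than $X$ and $Y$. We show that this is necessary, and that pruning the search of PC optimally without such tests is intractable.

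## 2 BACKGROUND

Let $\mathcal X$ be a set of $N$ variables with joint distribution $P$. A CI test asks whether $A\perp B\mid\mathcal S$, and an oracle answers it.

**Assumption 1** *There is a DAG $\mathcal G$ that is a P-map for $P$; that is, the conditional independencies of $P$ are exactly the d-separations of $\mathcal G$.*

The P-maps of $P$ are the DAGs with the same skeleton and immoralities as $\mathcal G$ (Verma & Pearl, 1990). Their *class PDAG* leaves a link undirected if two of them orient it differently. An *undirected clique* is a set of nodes pairwise joined by such links. Every DAG is a P-map for some distribution (Meek, 1995b), so lower bounds may be proved with DAGs alone.

The parents of $V$ are denoted $\mathrm{Pa}_V$. The set $\mathrm{An}(\mathcal U)$ consists of $\mathcal U$ and its ancestors. Let $\Gamma_{\mathcal U}$ be the undirected graph on $\mathrm{An}(\mathcal U)$ in which two nodes are adjacent if they are adjacent in $\mathcal G$ or have a common child in $\mathrm{An}(\mathcal U)$. If $\mathcal U'\subseteq\mathcal U$, then $\Gamma_{\mathcal U'}$ is a subgraph of $\Gamma_{\mathcal U}$. A path or walk is *$\mathcal U$-free* if none of its interior nodes is in $\mathcal U$. A single edge is always $\mathcal U$-free.

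**Lemma 1** (Lauritzen et al., 1990) *$A\perp B\mid\mathcal S$ if and only if $\Gamma_{\mathcal S\cup\{A,B\}}$ has no $\mathcal S$-free path between $A$ and $B$.*

The learner is given two nodes $X,Y$ and an undirected graph $\mathcal H$ that contains the skeleton of $\mathcal G$. This may be the complete graph, any intermediate graph of PC or PIT, or prior knowledge. The learner must return a set that separates $X$ and $Y$, or report that they are adjacent. We use the following quantities.

- $\mathcal Z$ is the set of common neighbors of $X$ and $Y$ in $\mathcal H$.
- $w$ is the size of the largest clique of $\mathcal H$ inside $\mathcal Z$.
- $s$ is the size of the largest undirected clique among the common children of $X$ and $Y$. We set $s=0$ if $X$ and $Y$ are adjacent in $\mathcal G$. Always $s\le w$.
- $\Phi(w,r)=\sum_{i\le r}\binom wi$, which is at most $\min\{2^w,N^r\}$.

A *complete list* is a family of conditioning sets that contains a separating set for every DAG whose skeleton lies in $\mathcal H$ and omits $X-Y$. Let $\tau$ be the smallest size of a complete list. For a given $\mathcal H$, the algorithms PC, PIT, and BPIT each run through a list. Any correct algorithm of this kind needs at least $\tau$ tests to confirm a true link.

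**Example 1** *Let $\mathcal H$ consist of the triangle $X,Y,Z$, the paths $X-A_i-B_i-Y$ for $i=1,\dots,k$, and the links $Z-A_i$. There is one common neighbor, so $w=1$. Every long path is connected to $Z$, so BPIT blocks none of them blindly.*

**Example 2** *Split the nodes other than $X,Y,Z$ into equal parts $\mathcal A$ and $\mathcal B$. Let $\mathcal H$ have all links except those from $X$ to $\mathcal B$ and from $Y$ to $\mathcal A$. Again $w=1$. However, $\mathcal H$ has a clique of $N-2$ nodes, and if $Z$ is a child of all other nodes, then every Markov blanket is the whole network.*

## 3 THE CLIQUE-DRIVEN INDEPENDENCE TESTING (CDIT) ALGORITHM

### 3.1 THE IDEA

Can the long paths be kept blocked without knowing which nodes descend from a common child? We start with a set large enough to block them all and shrink it by moves that never reopen one. The moves are chosen from the following graph.

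**Definition 1 (Dependence graph)** *For $\mathcal U\subseteq\mathcal X$, the graph $\mathcal M_{\mathcal U}$ on $\mathcal U$ joins $A$ and $B$ unless $A\perp B\mid\mathcal U\setminus\{A,B\}$. A subset $\mathcal L\subseteq\mathcal U$ is* initial *if $\mathrm{An}(\mathcal L)\cap\mathcal U=\mathcal L$. A node of $\mathcal U$ is* terminal *if it is not an ancestor of another node of $\mathcal U$.*

By Lemma 1, $A-B$ is an edge of $\mathcal M_{\mathcal U}$ exactly when $\Gamma_{\mathcal U}$ has a $\mathcal U$-free path between $A$ and $B$. The next facts are standard. The last underlies the minimal-dependence rule of Claassen & Heskes (2011).

**Lemma 2**

1. *If $\mathcal L$ is initial in $\mathcal U$, then $\mathcal M_{\mathcal L}$ is a subgraph of $\mathcal M_{\mathcal U}$.*
2. *If $A,B\in\mathcal U$ and $\mathcal S\subseteq\mathcal U\setminus\{A,B\}$ contains all neighbors of $B$ in $\mathcal M_{\mathcal U}$, then $A\perp B\mid\mathcal S$.*
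3. *The neighbors of a terminal node form a clique in $\mathcal M_{\mathcal U}$.*
4. *If $A\perp B\mid\mathcal S$ and $V\in\mathrm{An}(\mathcal S\cup\{A,B\})\setminus\{A,B\}$, then $A\perp B\mid\mathcal S\cup\{V\}$.*

Recursive algorithms remove a variable only when the remaining distribution still has a P-map (Mokhtarian et al., 2021). Finding such a variable can require solving a hard part of the network. We preserve a property that concerns only $X$ and $Y$. For the rest of this subsection, suppose they are not adjacent in $\mathcal G$.

**Definition 2 (Clean set)** *A set $\mathcal U$ containing $X$ and $Y$ is* clean *if*

- *(a) $\Gamma_{\mathcal U}$ has no $\mathcal U$-free path of length at least two between $X$ and $Y$, and*
- *(b) every common child of $X$ and $Y$ in $\mathrm{An}(\mathcal U)$ belongs to $\mathcal U$, together with all its parents.*

Let $\mathcal U_0$ consist of $Y$ and all nodes within distance two of $X$ in $\mathcal H$, and put $n=|\mathcal U_0|\le N$.

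**Lemma 3** *The set $\mathcal U_0$ is clean. Moreover, the following hold for every clean set $\mathcal U$.*

1. *If $V\in\mathcal U\setminus\{X,Y\}$ is not a common neighbor of $X$ and $Y$ in $\mathcal M_{\mathcal U}$, then $\mathcal U\setminus\{V\}$ is clean.*
2. *Every initial subset of $\mathcal U$ that contains $X$ and $Y$ is clean.*
3. *If a terminal node $T$ is a common neighbor of $X$ and $Y$ in $\mathcal M_{\mathcal U}$, then $T$ is their common child in $\mathcal G$, and its neighbors in $\mathcal M_{\mathcal U}$ are exactly $\mathrm{Pa}_T$.*

Restricting the search to a Markov blanket is a known step (Margaritis & Thrun, 1999). Part 1 allows it to be repeated from both ends, with the blankets recomputed each time. Part 3 is what removes the long paths from the exponent: when the repetition stops, every terminal node other than $X$ and $Y$ is a true common child.

It remains to locate these children. We use simplicial elimination (Fulkerson & Gross, 1965), restricted by $\mathcal H$.

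**Definition 3 (Peeling and candidates)** *Starting from $\mathcal M_{\mathcal U}$, delete a node $V\in\mathcal Z$ if its remaining neighbors form a clique and those of them in $\mathcal Z$ are adjacent to $V$ in $\mathcal H$. Let $\mathcal F_V$ consist of $V$ and its remaining neighbors at that moment. Repeat, in any order, until no node can be deleted. The remaining nodes form the* core *$\mathcal Q$. The* candidates *are $\mathcal Q$, of depth zero, and the sets*
$$\mathcal Q\cup(\mathcal F_V\setminus\mathcal R),\qquad V\text{ deleted},\quad\mathcal R\subseteq\mathcal F_V\setminus\mathcal Q,$$
*of depth $|\mathcal R|$.*

Peeling uses no tests. It may delete nodes that are needed for separation. The following lemma shows that restoring part of a single clique is always enough to make progress.

**Lemma 4** *Let $\mathcal U$ be clean, and suppose that each of $X$ and $Y$ is adjacent to all other nodes in $\mathcal M_{\mathcal U}$. Then there are a candidate $\mathcal W$ of depth at most $s$ and an edge $A-B$ of $\mathcal M_{\mathcal U}$ such that $A\perp B\mid\mathcal W\setminus\{A,B\}$.*

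All proofs are in the Appendix.

### 3.2 THE ALGORITHM

**Algorithm 1: The CDIT Algorithm**

**Input:** The graph $\mathcal H$, nodes $X,Y$, and a depth limit $r$ (by default $r=N$)
**Output:** A separating set, or "adjacent"

1. Set $\mathcal U\leftarrow\mathcal U_0$.
2. Compute $\mathcal M_{\mathcal U}$.
3. If $X-Y$ is not an edge of $\mathcal M_{\mathcal U}$, return $\mathcal U\setminus\{X,Y\}$.
4. If some $V\in\mathcal U\setminus\{X,Y\}$ is not a common neighbor of $X$ and $Y$ in $\mathcal M_{\mathcal U}$, remove one such $V$ from $\mathcal U$ and go to line 2.
5. Peel $\mathcal M_{\mathcal U}$.
6. For the candidates $\mathcal W$ of depth $0,1,\dots,r$, in this order, and for each edge $A-B$ of $\mathcal M_{\mathcal U}$, test $A\perp B\mid\mathcal W\setminus\{A,B\}$. Stop at the first independence. If there is none, return "adjacent".
7. Set $\mathcal L\leftarrow\mathcal W\cup\{A,B\}$.
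8. While some $V\in\mathcal U\setminus\mathcal L$ satisfies $A\perp B\mid(\mathcal L\cup\{V\})\setminus\{A,B\}$, add $V$ to $\mathcal L$.
9. Set $\mathcal U\leftarrow\mathcal L$ and go to line 2.

The pair found in line 6 need not involve $X$ or $Y$. Line 8 uses it to certify that the nodes left out are not ancestors of those kept. The algorithm needs neither $w$ nor $s$, and it tests only variables in $\mathcal U_0$.

### 3.3 EXAMPLES

**Example 1 (revisited)** *Let $k=2$. Let the true DAG have the links $X\to A_2\to B_2\to Y$, $X\to Z\leftarrow Y$, $A_2\to Z\to A_1$, and $X\to A_1\to B_1\leftarrow Y$. Line 4 removes $B_1$ and $B_2$, which are not neighbors of $X$ in the dependence graph. Once $B_1$ is gone, $A_1$ is no longer a neighbor of $Y$ and is removed too. Peeling deletes $Z$, and the core gives $X\perp Y\mid A_2$. For general $k$, the cost is $O(N^4)$.*

**Example 2 (revisited)** *Only $Z$ can be peeled, so each pass has at most two distinct candidates. The link $X-Y$ is decided with $O(N^4)$ tests. By Theorem 1 below, learning the whole network takes at least $2^{N-4}$ tests in the worst case.*

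### 3.4 SOUNDNESS, COMPLETENESS, AND COMPLEXITY

**Theorem 1** *Let Assumption 1 hold, and let $\mathcal H$ contain the skeleton of $\mathcal G$.*

1. *Algorithm 1 stops after at most $n^4\Phi(w,r)$ tests, with polynomial work per test. Any set it returns separates $X$ and $Y$. If they are not adjacent and $s\le r$, it returns a set after at most $n^4\Phi(w,s)$ tests.*
2. *Fix any graph $\mathcal H$, any of its links $X-Y$, and any $r\ge0$. Every algorithm that decides this link for all DAGs with skeleton in $\mathcal H$ and $s\le r$ needs at least $\Phi(w,r)$ tests in the worst case. A randomized algorithm with error probability at most $1/3$ needs at least $\Phi(w,r)/3$ in expectation.*

*In particular, with no restriction on $s$, the optimal number of tests for every link of every graph lies between $2^w$ and $n^42^w$.*

The lower bound uses a clique with one missing link, as in Mokhtarian et al. (2021) and Zhang et al. (2024). The upper bound shows that this is the only obstruction.

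**Corollary 1**

1. *Given any $\mathcal H$ with clique number $\omega\ge2$, the class PDAG can be learned with $O(N^62^{\omega})$ tests, and $2^{\omega-2}$ tests are necessary.*
2. *Without a prior graph, $O(N^{r+6})$ tests find a separating set for every non-adjacent pair with $s\le r$, whatever the rest of the DAG is.*

When $r\ge s^*$, part 2 yields the whole class PDAG, as in Franquesa Monés et al. (2026). Its guarantee for each pair continues to hold when $s^*$ is of order $N$.

CDIT also applies under hidden confounding. Let the P-map contain, besides the observed variables $\mathcal X$, hidden variables without parents. A *district* is a maximal set of observed nodes connected through shared hidden parents; a node without hidden parents is a district by itself. Call a district *shared* if each of $X$ and $Y$ belongs to it or is a parent of one of its nodes. Let $d$ be the number of nodes other than $X,Y$ in shared districts. Without hidden variables, $d$ is the number of common children.

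**Theorem 2** *Suppose that some set of observed variables separates $X$ and $Y$. Then Algorithm 1, with $\mathcal H$ complete, finds such a set after at most $N^4\Phi(N-2,d)\le N^{d+4}$ tests. Any deterministic algorithm that finds one whenever this parameter is at most $d$ needs at least $\Phi(N-2,d)-1$ tests in the worst case.*

For comparison, FCI+ learns the whole structure with $O(N^{2(\Delta+2)})$ tests, where $\Delta$ is the maximum degree (Claassen et al., 2013). Theorem 2 needs no degree bound. Common neighbors alone no longer determine the cost in this setting.

**Proposition 1** *With hidden variables, there is a graph $\mathcal H$ on $N=2k+2$ observed nodes with a link $X-Y$ for which $w=0$, such that any deterministic algorithm needs at least $2^{k-1}$ tests to decide whether $X$ and $Y$ can be separated. This holds even if all pairs not linked in $\mathcal H$ are known to be separable.*

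## 4 COMPARISON WITH LIST-BASED SEARCH

Could a better pruning rule give PIT the guarantee of Theorem 1? It can when there is no common neighbor, but one common neighbor can already make it impossible.

**Proposition 2** *If $\mathcal Z=\emptyset$, then $\tau=1$. In general, $\tau\ge2^{|\mathcal Z|}$. In Example 1, $\tau\ge2^k$.*

Table 1 collects the consequences. The graph of Example 2 contains that of Example 1. The last row uses the standard facts that, with high probability, $G(N,1/2)$ has clique number at most $2\log_2N$ and every pair has at least $N/5$ common neighbors.

Table 1: Number of CI tests needed to decide one link.

| Graph $\mathcal H$ | Any complete list | CDIT |
|---|---|---|
| Examples 1 and 2 | at least $2^{(N-3)/2}$ | $O(N^4)$ |
| $N-2$ pairwise non-adjacent common neighbors | $2^{N-2}$ | $O(N^4)$ |
| Random graph $G(N,1/2)$ | at least $2^{N/5}$ | $O(N^6)$ |

One might still hope to find a short list whenever one exists. This is intractable.

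**Theorem 3** *For every $\epsilon\in(0,1)$, it is NP-hard to distinguish $\tau\le N$ from $\tau\ge2^{N^{1-\epsilon}}$, even when $X$ and $Y$ have exactly one common neighbor. Hence, unless $\mathrm P=\mathrm{NP}$, no algorithm constructs a complete list in time polynomial in $N$ and $\tau$.*

On these same graphs, CDIT uses $O(N^4)$ tests.

## 5 CONCLUSION

Up to a polynomial factor, the cost of deciding a link is determined by the largest clique among the common neighbors of its ends. Long paths never require an exponential search, provided that the algorithm uses tests of other pairs to choose its conditioning sets. No rule that reads those sets off the undirected graph alone has this property.

The results assume faithfulness and an exact oracle, and we report no experiments. The factor $n^4$ has not been optimized. Like BPIT, CDIT may condition on much of the second neighborhood of $X$, so its accuracy on data will depend on tests that tolerate such sets.

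## REFERENCES

J. Abellán, M. Gómez-Olmedo, and S. Moral. Some variations on the PC algorithm. *PGM*, 2006.

Anonymous. The Path-Driven Independence Testing (PIT) Algorithm. Manuscript, n.d.

T. Claassen and T. Heskes. A logical characterization of constraint-based causal discovery. *UAI*, 2011.

T. Claassen, J. Mooij, and T. Heskes. Learning sparse causal models is not NP-hard. *UAI*, 2013.

M. Franquesa Monés, J. Zhang, and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

D. Fulkerson and O. Gross. Incidence matrices and interval graphs. *Pacific Journal of Mathematics*, 15, 1965.

S. Lauritzen, A. Dawid, B. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20, 1990.

D. Margaritis and S. Thrun. Bayesian network induction via local neighborhoods. *NIPS*, 1999.

C. Meek. Causal inference and causal explanation with background knowledge. *UAI*, 1995a.

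C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995b.

E. Mokhtarian, S. Akbari, A. Ghassami, and N. Kiyavash. A recursive Markov boundary-based approach to causal structure learning. arXiv:2010.04992, 2021.

E. Mokhtarian, S. Akbari, F. Jamshidi, J. Etesami, and N. Kiyavash. Learning Bayesian networks in the presence of structural side information. *AAAI*, 2022.

J.-P. Pellet and A. Elisseeff. Using Markov blankets for causal structure learning. *JMLR*, 9, 2008.

K. Shiragur, J. Zhang, and C. Uhler. Causal discovery with fewer conditional independence tests. *ICML*, 2024.

P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2000.

T. Verma and J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.

J. Zhang, K. Shiragur, and C. Uhler. Membership testing in Markov equivalence classes via independence query oracles. arXiv:2403.05759, 2024.

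## A APPENDIX

**Definition 4 (d-separation)** *A path in a DAG is* active *given $\mathcal S$ if all its colliders are in $\mathrm{An}(\mathcal S)$ and none of its other interior nodes is in $\mathcal S$. Two nodes are* d-separated *by $\mathcal S$ if no path between them is active.*

**Proof of Lemma 2.**

(1) An $\mathcal L$-free path in $\Gamma_{\mathcal L}$ has its interior in $\mathrm{An}(\mathcal L)\setminus\mathcal L$, which is disjoint from $\mathcal U$. It is therefore a $\mathcal U$-free path in $\Gamma_{\mathcal U}$.

(2) A path from $B$ to $A$ in $\Gamma_{\mathcal S\cup\{A,B\}}$ is also a path in $\Gamma_{\mathcal U}$. Its first node in $\mathcal U$ after $B$ is a neighbor of $B$ in $\mathcal M_{\mathcal U}$, and so lies in $\mathcal S$. Apply Lemma 1.

(3) A terminal node $T$ has no child in $\mathrm{An}(\mathcal U)$. Its neighbors in $\Gamma_{\mathcal U}$ are thus its parents, which are pairwise adjacent. Take $\mathcal U$-free paths to $T$ from two distinct neighbors $A,B$ of $T$ in $\mathcal M_{\mathcal U}$. The nodes preceding $T$ on these paths are parents of $T$, so they are equal or adjacent. Omitting $T$ gives a $\mathcal U$-free walk between $A$ and $B$, which we call the *shortcut*. It contains a $\mathcal U$-free path between them.

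(4) Adding $V$ to $\mathcal S$ leaves the graph in Lemma 1 unchanged, and an $(\mathcal S\cup\{V\})$-free path is $\mathcal S$-free. $\square$

**Proof of Lemma 3.** Every node that is adjacent to $X$ in $\mathcal G$, or shares a child with $X$, is in $\mathcal U_0$. This gives (b). It also gives (a), by considering the second node of a path from $X$.

(1) Put $\mathcal U'=\mathcal U\setminus\{V\}$. Suppose that $\Gamma_{\mathcal U'}$ has a $\mathcal U'$-free path of length at least two between $X$ and $Y$. The path lies in $\Gamma_{\mathcal U}$. Since $\mathcal U$ is clean, it has an interior node in $\mathcal U$, which can only be $V$. The two halves of the path make $V$ a common neighbor of $X$ and $Y$ in $\mathcal M_{\mathcal U}$, a contradiction. This proves (a).

For (b), let $C\in\mathrm{An}(\mathcal U')$ be a common child. Then $C$ and its parents are in $\mathcal U$. Each of these nodes, other than $X$ and $Y$, is adjacent to both $X$ and $Y$ in $\Gamma_{\mathcal U}$. Hence none of them is $V$.

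(2) Let $\mathcal L$ be the subset. An $\mathcal L$-free path in $\Gamma_{\mathcal L}$ is a $\mathcal U$-free path in $\Gamma_{\mathcal U}$, which gives (a). A common child in $\mathrm{An}(\mathcal L)$ and its parents lie in $\mathrm{An}(\mathcal L)\cap\mathcal U=\mathcal L$, which gives (b).

(3) Form the shortcut between $X$ and $Y$ at $T$. Its interior avoids $\mathcal U$, and in particular $X$ and $Y$. If the interior were nonempty, removing repetitions would leave a $\mathcal U$-free path of length at least two, contrary to (a). Thus the two parents of $T$ used by the shortcut are $X$ and $Y$ themselves. By (b), $\mathrm{Pa}_T\subseteq\mathcal U$. These are all the neighbors of $T$ in $\Gamma_{\mathcal U}$, so they are exactly its neighbors in $\mathcal M_{\mathcal U}$. $\square$

**Proof of Lemma 4.** Write $\mathcal M=\mathcal M_{\mathcal U}$. Fix a topological order of $\mathcal G$ and list $\mathcal U$ in this order as $V_1,\dots,V_m$. Each set $\mathcal L_i=\{V_1,\dots,V_i\}$ is initial in $\mathcal U$, and $V_i$ is terminal in $\mathcal L_i$.

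Let $\mathcal P_i$ be the set of neighbors of $V_i$ in $\mathcal M_{\mathcal L_i}$. By Lemma 2(1) and (3), $\mathcal P_i\cup\{V_i\}$ is a clique of $\mathcal M$. Call $V_i$ *exact* if $\mathcal P_i$ contains all its earlier neighbors in $\mathcal M$.

*Step 1: the later of $X$ and $Y$ is not exact.* Let this node be $V_i$. The set $\mathcal L_i$ is clean by Lemma 3(2). No common child of $X$ and $Y$ lies in $\mathrm{An}(\mathcal L_i)$, so $X-Y$ is not an edge of $\Gamma_{\mathcal L_i}$. By (a), it is not an edge of $\mathcal M_{\mathcal L_i}$ either. It is an edge of $\mathcal M$ by hypothesis.

Let $B=V_j$ be the last node that is not exact. Choose an earlier neighbor $A$ of $B$ in $\mathcal M$ with $A\notin\mathcal P_j$, and put $\mathcal T=\mathcal U\setminus\mathcal L_j$. By Step 1, $X,Y\in\mathcal L_j$. By Lemma 2(2), applied to $\mathcal L_j$, it suffices to find a candidate $\mathcal W$ of depth at most $s$ with
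$$\mathcal P_j\subseteq\mathcal W\subseteq\mathcal L_j.\tag{1}$$

*Step 2: peeling deletes all of $\mathcal T$.* Let $T=V_i\in\mathcal T$. Since $T$ is exact, $X,Y\in\mathcal P_i$. Lemma 3(3), applied to the clean set $\mathcal L_i$, shows that $T$ is a common child. In particular $T\in\mathcal Z$, and
$$\text{the earlier neighbors of }T\text{ in }\mathcal M\text{ are exactly }\mathrm{Pa}_T.\tag{2}$$
Suppose that the core meets $\mathcal T$, and take its last node $T$. The neighbors of $T$ in the core are earlier than $T$. By (2), they form a clique and are adjacent to $T$ in $\mathcal H$. Then $T$ could still be deleted, a contradiction. Hence $\mathcal Q\subseteq\mathcal L_j$.

*Step 3: choosing the candidate.* Extend $\mathcal P_j\cup\{B\}$ to a clique $\mathcal K_0$ of $\mathcal M$ that is maximal within $\mathcal L_j$. Then scan $\mathcal T$ in increasing order, adding each node that is adjacent to all nodes chosen so far. Let $\mathcal R=\{T_1,\dots,T_t\}$ be the added nodes, in this order. The set $\mathcal K=\mathcal K_0\cup\mathcal R$ is a maximal clique of $\mathcal M$.

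If $\mathcal K\subseteq\mathcal Q$, then $\mathcal W=\mathcal Q$ satisfies (1). Otherwise, let $V$ be the first node of $\mathcal K$ deleted by peeling. Then $\mathcal K\subseteq\mathcal F_V$, and maximality gives $\mathcal K=\mathcal F_V$. By Step 2, $\mathcal R$ avoids $\mathcal Q$. Therefore
$$\mathcal W=\mathcal Q\cup(\mathcal F_V\setminus\mathcal R)=\mathcal Q\cup\mathcal K_0$$
is a candidate of depth $t$ that satisfies (1).

*Step 4: $t\le s$.* We claim that
$$\mathrm{Pa}_{T_i}=\mathcal K_0\cup\{T_1,\dots,T_{i-1}\}.\tag{3}$$
The inclusion $\supseteq$ follows from (2). Any further parent lies in $\mathcal U$ and is adjacent in $\mathcal M$ to every node on the right side, because they share the child $T_i$. Such a parent cannot lie in $\mathcal L_j$, by the maximality of $\mathcal K_0$. It cannot lie in $\mathcal T$, because the scan would have added it before $T_i$. This proves (3).

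Now move all of $\mathcal R$ to the position of $T_1$ in the topological order, arrange its nodes arbitrarily, and orient the links inside $\mathcal R$ accordingly. By (3), all other links still point forward, so the result is a DAG. At each node of $\mathcal R$, the non-adjacent pairs of parents are still the non-adjacent pairs in $\mathcal K_0$. All other parent sets are unchanged. The new DAG thus has the same skeleton and immoralities as $\mathcal G$. Hence $\mathcal R$ is an undirected clique of common children, and $t\le s$. $\square$

**Proof of Theorem 1.**

(1) A set returned in line 3 separates $X$ and $Y$ by Definition 1.

Throughout line 8, $A\perp B\mid\mathcal L\setminus\{A,B\}$ holds. Since $A-B$ is an edge of $\mathcal M_{\mathcal U}$, we always have $\mathcal L\ne\mathcal U$. When the loop ends, Lemma 2(4) shows that $\mathcal L$ is initial in $\mathcal U$. It contains $X$ and $Y$, because they are never peeled. Thus every pass that does not return shrinks $\mathcal U$, and there are fewer than $n$ passes.

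Suppose that $X$ and $Y$ are not adjacent and $s\le r$. By Lemma 3, $\mathcal U$ remains clean. Whenever line 6 is reached, the hypothesis of Lemma 4 holds, so the search succeeds by depth $s$. The algorithm therefore ends in line 3.

To count tests, consider two nodes of $\mathcal F_V\setminus\mathcal Q$. They lie in $\mathcal Z$ and are adjacent in $\mathcal M_{\mathcal U}$. The one deleted first had the other as a remaining neighbor, so they are adjacent in $\mathcal H$. Hence $|\mathcal F_V\setminus\mathcal Q|\le w$, and there are at most $n\Phi(w,t)$ candidates of depth at most $t$.

Lines 2 and 8 each use at most $n^2/2$ tests per pass. If no search goes beyond depth $t$, the total is at most
$$n\left(n^2+\tfrac12n^3\Phi(w,t)\right)\le n^4\Phi(w,t),$$
because $n\ge2$. Take $t=r$ in general, and $t=s$ in the non-adjacent case with $s\le r$. Peeling and generating each candidate take polynomial time.

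(2) Let $\mathcal K\subseteq\mathcal Z$ be a clique of size $w$. Let $\mathcal G^+$ be a complete DAG on $\mathcal K\cup\{X,Y\}$, with all other nodes isolated. For each $\mathcal R\subseteq\mathcal K$ with $|\mathcal R|\le r$, let $\mathcal G_{\mathcal R}$ have the same skeleton minus $X-Y$, oriented in the order $\mathcal K\setminus\mathcal R,\,X,\,Y,\,\mathcal R$. The common children in $\mathcal G_{\mathcal R}$ are the nodes of $\mathcal R$, so $s\le r$.

Tests of pairs other than $\{X,Y\}$ have the same answers in all these DAGs. In $\mathcal G_{\mathcal R}$, a set $\mathcal S$ can separate $X$ and $Y$ only if $\mathcal S\cap\mathcal K=\mathcal K\setminus\mathcal R$, since it must contain all common parents and no common child. Each test thus distinguishes $\mathcal G^+$ from at most one $\mathcal G_{\mathcal R}$.

On $\mathcal G^+$, a correct deterministic algorithm must make a distinguishing test for each of the $\Phi(w,r)$ choices of $\mathcal R$. A randomized algorithm must do so with probability at least $1/3$ for each choice, because the two runs coincide until such a test is made. Summing over $\mathcal R$ proves the claim. $\square$

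**Proof of Corollary 1.** Run Algorithm 1 on every pair. In part 1, $w\le\omega$ for all pairs. The skeleton and the separating sets determine the immoralities, and hence the class PDAG (Verma & Pearl, 1990; Meek, 1995a). For the lower bound, apply Theorem 1(2) to a link in a largest clique. For part 2, take $\mathcal H$ complete and use the depth limit $r$. $\square$

**Proof of Theorem 2.** Lemmas 1 and 2 remain valid, with $\Gamma_{\mathcal U}$ including the hidden ancestors of $\mathcal U$. Replace cleanness by the following conditions on a set $\mathcal U\subseteq\mathcal X$ containing $X$ and $Y$:

- (a′) $\Gamma_{\{X,Y\}}$ has no $\mathcal U$-free path between $X$ and $Y$;
- (b′) every component of $\Gamma_{\mathcal U}\setminus\mathcal U$ that is adjacent to both $X$ and $Y$ consists of hidden nodes.

Initially $\mathcal U=\mathcal X$, so (b′) holds. Condition (a′) follows from Lemma 1 applied to any observed separating set.

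*Both moves preserve the conditions.* Let $\mathcal L$ be initial in $\mathcal U$ and contain $X,Y$. Then $\mathcal L$ contains $\mathcal U\cap\mathrm{An}(\{X,Y\})$, which gives (a′). Also, $\Gamma_{\mathcal L}\setminus\mathcal L$ is a subgraph of $\Gamma_{\mathcal U}\setminus\mathcal U$, which gives (b′).

Now let line 4 remove $V$. A path violating (a′) would have $V$ as its only interior node in $\mathcal U$, making $V$ a common neighbor of $X$ and $Y$ in $\mathcal M_{\mathcal U}$. The same would follow if a component adjacent to both $X$ and $Y$ after the removal contained $V$. So every such component avoids $V$ and lies within a component covered by (b′) before the removal.

*Replacement for Lemma 3(3).* Let $T$ be a terminal common neighbor of $X$ and $Y$ in $\mathcal M_{\mathcal U}$. We show that its district is shared. Form the shortcut between $X$ and $Y$ at $T$. If its interior is empty, then $T$ is a common child and we are done. Otherwise, the interior contains a parent of $T$ and consists of hidden nodes by (b′). Hidden nodes have no parents, so two of them are adjacent only if they share a child. The children of all interior nodes therefore lie in the district of $T$. Each of $X$ and $Y$ is adjacent to an interior node, and so is a child of that node or a parent of one of its children. The district is shared.

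*Replacement for Lemma 4.* Repeat its proof with a topological order that lists $\mathrm{An}(\{X,Y\})$ first.

In Step 1, $\mathcal L_i=\mathcal U\cap\mathrm{An}(\{X,Y\})$ and $\Gamma_{\mathcal L_i}=\Gamma_{\{X,Y\}}$, so (a′) gives the conclusion. In Step 2, the preceding paragraph shows that every node of $\mathcal T$ lies in a shared district. Each such node is exact, so its earlier neighbors in $\mathcal M$ form a clique. Since $\mathcal H$ is complete, peeling again deletes all of $\mathcal T$. Step 3 is unchanged and gives a candidate of depth at most $|\mathcal T|\le d$. The count in the proof of Theorem 1 gives the upper bound.

For the lower bound, use the DAGs $\mathcal G_{\mathcal R}$ with $\mathcal K=\mathcal X\setminus\{X,Y\}$ and $|\mathcal R|\le d$, and answer tests according to $\mathcal G^+$. After at most $\Phi(N-2,d)-2$ tests, two choices of $\mathcal R$ remain. No set separates $X$ and $Y$ in both. $\square$

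**Proof of Proposition 1.** Let $\mathcal A=\{A_1,\dots,A_k\}$ and $\mathcal B=\{B_1,\dots,B_k\}$. In $\mathcal H$, make $\mathcal A\cup\mathcal B$ a clique, join $X$ to $\mathcal A$ and $Y$ to $\mathcal B$, and add $X-Y$.

For $I\subseteq\{1,\dots,k\}$, call $A_i$ and $B_i$ *upper* if $i\in I$, and *lower* otherwise. Write $\mathcal A_I$ and $\mathcal B_I$ for the two upper parts. Build a DAG as follows.

- The upper nodes form a complete DAG, and each is a parent of every lower node.
- The nodes of $\mathcal A_I$ are parents of $X$, and those of $\mathcal B_I$ are parents of $Y$.
- There are three hidden nodes. Their sets of children are $\{X\}\cup(\mathcal A\setminus\mathcal A_I)$, $\{Y\}\cup(\mathcal B\setminus\mathcal B_I)$, and the set of all lower nodes.

Consider this DAG with and without the link $X\to Y$. Neither $Y$ nor any lower node has children. Hence, in both versions, $\mathcal A_I$ separates $X$ from each node of $\mathcal B$, and $\mathcal B_I\cup\{X\}$ separates $Y$ from each node of $\mathcal A$. Without the link, $\mathcal A_I$ also separates $X$ and $Y$.

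Suppose that $\mathcal S\cap\mathcal A\ne\mathcal A_I$ and $\mathcal S\cap\mathcal B\ne\mathcal B_I$. We show that every pair is dependent given $\mathcal S$. Each link of $\mathcal H$ other than $X-Y$ corresponds to a direct link or a hidden common parent, so its ends are dependent.

Choose $A\in\mathcal A$ and $B\in\mathcal B$ so that each is either upper and outside $\mathcal S$, or lower and inside $\mathcal S$. For the remaining pairs, take the paths of the DAG corresponding to $X-A-B_i$, $Y-B-A_i$, and $X-A-B-Y$. On these paths, an upper interior node points to $X$ or $Y$ and is a non-collider. A lower interior node is a collider. The paths are therefore active.

Answer "dependent" to every test. Each answer excludes at most two choices of $I$. After fewer than $2^{k-1}$ tests, both versions remain possible for some $I$. $\square$

**Proof of Proposition 2.** If $X$ and $Y$ are non-adjacent and have no common child, Lemma 1 shows that $\mathcal X\setminus\{X,Y\}$ separates them. This proves the first claim.

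For each $\mathcal Z'\subseteq\mathcal Z$, orient $\mathcal H$ minus $X-Y$ in the order $\mathcal Z',X,Y$, followed by the other nodes. Every separating set meets $\mathcal Z$ in exactly $\mathcal Z'$, which proves the second claim.

In Example 1, fix $I\subseteq\{1,\dots,k\}$. Use the order that starts with $X$, continues with $A_i,B_i$ for $i\in I$, then $Y,Z$, and ends with $A_i,B_i$ for $i\notin I$. For $i\in I$, a separating set must meet $\{A_i,B_i\}$ to block a directed path. For $i\notin I$, it must avoid both nodes, which descend from the common child $Z$. Different choices of $I$ thus need different sets. $\square$

**Proof of Theorem 3.** We reduce from 3-SAT. Take a formula with $p\ge1$ variables and $q\ge1$ clauses, and an integer $k\ge5$.

A *bundle* between two nodes, with a third node as its *port*, is a set of $2k$ new nodes, each adjacent to exactly those three nodes. The new nodes form ordered pairs indexed by $1,\dots,k$.

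The graph $\mathcal H$ has a triangle $X,Y,Z$, junction nodes $J_0=X,J_1,\dots,J_{p+q}$, a node for each literal, and a node $C_j$ for each clause. Join $C_j$ to the literals of its clause, and add the following bundles.

- For each of the two literals $L$ of variable $i$, add bundles between $J_{i-1}$ and $L$ and between $L$ and $J_i$, both with port $Z$.
- For each clause $j$, add a bundle $\mathcal B_j$ between $J_{p+j-1}$ and $J_{p+j}$, with port $C_j$.
- Add a bundle between $J_{p+q}$ and $Y$, with port $Z$.

Then $N=\Theta(k(p+q))$, and $Z$ is the only common neighbor of $X$ and $Y$.

*If the formula is satisfiable, then $\tau\ge2^k$.* Fix a satisfying assignment. The junctions, the false literals, and $Y$ form a route $X=V_0,V_1,\dots,V_m=Y$ in which consecutive nodes are joined by a bundle.

For $I\subseteq\{1,\dots,k\}$, call a node *live* if it is one of the $V_i$, or if it belongs to a route bundle and has its index in $I$. Call all other nodes *dead*. The dead nodes induce a connected subgraph. Indeed, the true literals are connected to $Z$ through their bundles, each $C_j$ is adjacent to a true literal, and every dead bundle node is adjacent to its port.

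Orient $\mathcal H$ minus $X-Y$ by the following order. Put the second nodes of all live pairs first. Then list $V_0,\dots,V_m$, placing the first nodes of the live pairs of each bundle between its two ends. Finally, list the dead nodes in breadth-first order from $Z$ within the dead subgraph. A live first node $V$ gives a path $V_{i-1}\to V\to V_i$. A live second node gives $V_{i-1}\leftarrow V\to V_i$. The node $Z$ is a common child, and all other dead nodes descend from it.

Let $\mathcal S$ separate $X$ and $Y$. It contains no dead node. Suppose that every route bundle has both a live first node and a live second node outside $\mathcal S$. Go from $V_{i-1}$ to $V_i$ through such a second node if $V_{i-1}\in\mathcal S$, and through such a first node otherwise. Each $V_i$ with $i\ge1$ is entered by an arrowhead, so an interior $V_i$ is a collider exactly when it is in $\mathcal S$. This path is active, a contradiction.

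Hence, in some route bundle, $\mathcal S$ contains all live first nodes or all live second nodes. The indices of the route-bundle nodes in $\mathcal S$ are therefore exactly $I$. The $2^k$ choices of $I$ need different sets.

*If the formula is unsatisfiable, then $\tau\le9q+2$.* Consider the list consisting of:

- $\emptyset$ and $\mathcal X\setminus\{X,Y\}$;
- the sets $\mathcal B_j\cup\{J_{p+j}\}$;
- the sets formed by a node $C_j$ and a subset of its literals.

Take a DAG whose skeleton lies in $\mathcal H$ and omits $X-Y$. If $Z$ is not a common child, then $\mathcal X\setminus\{X,Y\}$ separates $X$ and $Y$. Otherwise, let $\mathcal D$ consist of $Z$ and its descendants. This set is connected in $\mathcal H$ and avoids $X$ and $Y$. Call a path from $X$ to $Y$ in $\mathcal H$ *surviving* if it avoids $\mathcal D$ and the link $X-Y$.

If $\mathcal S\cap\mathcal D=\emptyset$, then every path between $X$ and $Y$ that is active given $\mathcal S$ survives, because its nodes lie in $\mathrm{An}(\mathcal S\cup\{X,Y\})$. Two consecutive nodes cannot both be colliders. As in the blind blocking of BPIT, it thus suffices to find a listed set that avoids $\mathcal D$ and contains two consecutive interior nodes of every surviving path. If no path survives, take $\emptyset$. Assume that one does.

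Suppose that all $C_j$ lie in $\mathcal D$. A surviving path then visits every junction and one literal of every variable. So $\mathcal D$ contains no junction and no two opposite literals. The only neighbors of $\mathcal B_j\cup\{C_j\}$ outside that set are two junctions and the literals of clause $j$. Since $\mathcal D$ is connected and contains $Z$, it contains a literal of every clause. These literals satisfy the formula, a contradiction.

Let $j$ therefore be the largest index with $C_j\notin\mathcal D$. All later clause nodes and $Z$ are in $\mathcal D$, so every surviving path enters $J_{p+j}$ from $\mathcal B_j$. In particular, $J_{p+j}\notin\mathcal D$. There are two cases.

- If $J_{p+j-1}\notin\mathcal D$, then no node of $\mathcal B_j$ has a neighbor in $\mathcal D$. Hence $\mathcal B_j\cap\mathcal D=\emptyset$, and $\mathcal B_j\cup\{J_{p+j}\}$ is the required set.
- If $J_{p+j-1}\in\mathcal D$, then a surviving path can use a node of $\mathcal B_j$ only between $C_j$ and $J_{p+j}$. It therefore visits $C_j$ and enters it from a literal. The node $C_j$, together with its literals outside $\mathcal D$, is the required set.

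Finally, take $k=(p+q)^{\lceil2/\epsilon\rceil}$. The construction has polynomial size, $9q+2\le N$, and $k\ge N^{1-\epsilon}$ for all sufficiently large formulas. This proves the hardness claim.

Suppose that an algorithm constructs complete lists in time polynomial in $N$ and $\tau$. On unsatisfiable formulas, it halts within a fixed polynomial in $N$. On large satisfiable formulas it cannot, because it must write at least $2^k$ sets. Running it for that polynomial time would decide 3-SAT. $\square$
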